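# When can posterior inference be always right and usually fast?

Claude

*Autonomous unpublished manuscript*

## 1 Posterior inference and its guarantees

### 1.1 Posterior inference

A Bayesian network specifies a distribution $P$ on assignments to its variables. Having seen the value $y$ of some observed variables $Y$, we would like to sample from the posterior $P(\cdot\mid y)$, to estimate a probability $P(X=x\mid y)$, or to estimate the evidence $P(y)$. This report concerns general-purpose algorithms for these tasks, which receive the network as part of their input.

### 1.2 Three formulations of efficient inference

1. **Worst-case inference.** The algorithm is fast and accurate on every observation. Dagum and Luby [5] showed that this is NP-hard.

2. **Error-prone typical-case inference.** The algorithm may be inaccurate on a set of observations of probability $\rho$ under $P$. Matheos [17] showed that polynomial time is impossible for $\rho<1/4$ and additive error below $1/2$, if one-way functions exist.

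3. **Errorless typical-case inference.** The algorithm may give up on a set of observations of probability $\rho$. However, there is no observation on which it is likely to return an inaccurate answer.

Matheos motivates the typical case by noting that expensive observations are tolerable if they are rare. This describes the third formulation, although his definitions and theorem concern the second. The difference matters in use: an error-prone algorithm can overlook the best explanation of the data and give no warning.

### 1.3 The complexity of errorless inference

I characterize errorless inference in terms of two *worst-case* problems. Algorithms are probabilistic throughout.

1. **Errorless inference is equivalent to a worst-case problem.** It is possible in polynomial time if and only if conditional time-bounded Kolmogorov complexity can be approximated in polynomial time, in the sense of Definition 5 (Theorem 2).

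2. **The weakest guarantee implies a very strong one.** Suppose that in every network, a one-bit posterior can be errorlessly approximated to within $0.49$ on an inverse-polynomial fraction of the observations. Then one algorithm samples the full posterior, with exponentially small error, on *every* observation of every network, and estimates $P(y)$ to small relative error. Its expected time on $y$ is at most a polynomial times the Bayes factor $Q(y)/P(y)$, where $Q$ is an efficiently samplable rival model. In particular, its expected time over $y\sim P$ is polynomial (Theorem 2).

3. **The cost of rare observations is determined exactly.** Errorless inference is possible in time $\mathrm{poly}\cdot\rho^{-\theta}$ if and only if the Kolmogorov problem is easy and Circuit-SAT on $\ell$ inputs can be solved in time $\mathrm{poly}\cdot2^{\theta\ell}$ (Theorem 4). So the optimal exponent of $1/\rho$ is either the exponent of Circuit-SAT or infinite.

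These equivalences are unconditional. They do not decide whether the equivalent statements are true, and they do not base the hardness of *error-prone* inference on a worst-case assumption.

## 2 Background for the main results

Logarithms are in base 2. The size $|\cdot|$ of a network or circuit is its description length. I take this to be at least 2, and at least the number of inputs or outputs.

### 2.1 Networks and errorless algorithms

**Definition 1.** As in [17], an **inference schema** $I$ is a Bayesian network $P$ on binary variables, with a set $Y$ of observed variables and a set $X$ of query variables. Table entries are rational numbers written in binary. An **observation** is an assignment $y$ to $Y$ with $P(y)>0$.

**Definition 2.** An algorithm $A(I,y,x)$, which outputs a rational number or the symbol "?", is **errorless with tolerances** $(\epsilon,\rho)$ if the following hold for every $I$ and $x$.

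- For every observation $y$, the probability that $A$ outputs a number at distance $\ge\epsilon$ from $P(X=x\mid y)$ is at most $1/10$.
- There is a set $\mathcal Y_{\rm good}$ with $P(\mathcal Y_{\rm good})\ge1-\rho$ such that $\Pr[A(I,y,x)={?}]\le1/10$ for each $y\in\mathcal Y_{\rm good}$.

A **weak algorithm** is a polynomial-time errorless algorithm with tolerances $(\epsilon,\,1-|I|^{-c})$, for some constants $\epsilon<1/2$ and $c$. It only has to handle schemas with one query variable, in-degree at most 2, and table entries in $\{0,1/2,1\}$.

This adapts the usual notion of a randomized errorless heuristic [4]. The next definition asks for much more.

**Definition 3.** A **Bayes-factor algorithm with exponent** $\theta$ takes any schema $I$, any observation $y$, and an integer $\lambda\ge1$, and outputs

- an assignment to all the variables, whose law is within total variation distance $2^{-\lambda}$ of $P(\cdot\mid y)$;
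- a number which lies in $(1\pm1/\lambda)P(y)$ with probability at least $1-2^{-\lambda}$.

Its expected running time, over its own coins, is at most
$$\mathrm{poly}(|I|,\lambda)\cdot\left(\frac{Q(y)}{P(y)}\right)^{\theta}. \tag{1}$$
Here $Q=Q_{I,\lambda}$ is a distribution on strings which can be sampled, given $I$ and $\lambda$, in time $\mathrm{poly}(|I|,\lambda)$.

For comparison, rejection sampling takes $1/P(y)$ trials. When $\theta=1$, the average of (1) over $y\sim P$ is polynomial, because $\sum_yQ(y)\le1$. An observation can be slow only if it is strong evidence for $Q$ against $P$.

The bound also covers a misspecified model. If observations really come from a distribution $P^*$, then $Q(y)\le P^*(y)/\rho$ with probability at least $1-\rho$. The cost is then controlled by $P^*(y)/P(y)$, although the algorithm does not know $P^*$.

In the error-prone setting, Impagliazzo and Luby [14] and Impagliazzo and Levin [13] showed that inverting functions on average suffices for sampling preimages and estimating probabilities. Their algorithms can fail silently on a $\rho$ fraction of inputs, and take time polynomial in $1/\rho$ with an exponent that depends on the inverter.

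### 2.2 Refuters and Kolmogorov complexity

**Definition 4.** The **stretch** of a circuit $G$ is its number of outputs minus its number of inputs. A **refuter** is a polynomial-time algorithm $R(G,u)$, with a constant $c\ge1$, such that for every circuit $G$ of stretch at least $c\log|G|$:

- if $u\in\mathrm{range}(G)$, then $\Pr[R(G,u)=1]\le1/3$;
- for at least a $|G|^{-c}$ fraction of the strings $u$ of the output length, $\Pr[R(G,u)=1]\ge2/3$.

In cryptographic terms, a refuter breaks every auxiliary-input hitting set generator with this much stretch.

Fix an efficient universal machine. Let $K^t(y\mid z)$ be the length of the shortest program which outputs $y$ within $t$ steps on input $z$. Its probabilistic variant $pK^t(y\mid z)$ [7] is the least $\kappa$ such that, with probability at least $2/3$ over a random $\omega\in\{0,1\}^t$, some program of length at most $\kappa$ outputs $y$ within $t$ steps on input $(z,\omega)$.

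**Definition 5.** **GapK is easy** if there are a polynomial $\tau$ and a bounded-error polynomial-time algorithm which, on every input $(y,z,\kappa,1^t)$ with $t\ge|y|+|z|+\kappa+2$,

- accepts if $K^t(y\mid z)\le\kappa$;
- rejects if $pK^{\tau(t)}(y\mid z)>\kappa+\log\tau(t)$.

**Definition 6.** $\mathrm{SAT}(\theta)$ is the statement that satisfiability of a circuit $C$ with $\ell$ inputs can be decided with bounded error in time $2^{\theta\ell}\,\mathrm{poly}(|C|)$. It is true for $\theta\ge1$.

The connection between refuters and GapK is due to Hirahara [9]; see [7, 15] for probabilistic and conditional versions. I include its short proof for completeness. The compression step in Section 3 adapts the symmetry-of-information argument of Hirahara [11] and Goldberg and Kabanets [6].

The closest earlier algorithms use symmetry of information to find a preimage on most inputs [16], or to find a shortest program errorlessly [12]. Antunes and Fortnow [1] bounded the time of average-case algorithms on individual inputs, under a derandomization assumption and up to a constant factor in the exponent. What is new here is sampling and counting over possibly exponentially many explanations with a guarantee on every observation, the bound (1), and the exact exponent.

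### 2.3 Reconstruction from random parities

Let $T(M,w)$ be a randomized circuit with one output bit, where $M\in\mathbb F_2^{k\times d}$ and $w\in\mathbb F_2^k$. Say that $T$ **$\gamma$-detects** $v\in\mathbb F_2^d$ if, for uniform $M$ and $w$,
$$\big|\Pr[T(M,Mv)=1]-\Pr[T(M,w)=1]\big|\ge\gamma .$$
The following is a form of Hirahara's reconstruction lemma [10].

**Proposition 1.** Given $T,\gamma,\lambda$, one can construct in time $\mathrm{poly}(|T|,d,1/\gamma,\lambda)$ a circuit $D$ with $k+O(\log(|T|d\lambda/\gamma))$ inputs such that, with probability at least $1-2^{-\lambda}$, the range of $D$ contains every vector that $T$ $\gamma$-detects.

*Proof.* If $k=0$, nothing is detected. Otherwise, a *trial* draws a uniform $i\in\{1,\dots,k\}$, uniform rows $M_j$ for $j\ne i$, uniform bits $w_i,\dots,w_k,e$, and the coins of $T$. For $a\in\mathbb F_2^k$, define a function of the remaining row by
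$$\phi_a(M_i)=T\big(M,(a_1,\dots,a_{i-1},w_i,\dots,w_k)\big)+w_i+e \pmod 2 .$$

Fix a detected $v$, and take $a_j=\langle M_j,v\rangle$ for $j<i$. By Yao's hybrid argument, for one of the two values of $e$, we have $\phi_a(M_i)=\langle M_i,v\rangle$ with probability at least $1/2+\gamma/k$ over all the other choices. So with probability at least $\gamma/2k$ over the trial, $\phi_a$ agrees with $\langle\cdot,v\rangle$ on at least a $1/2+\gamma/2k$ fraction of inputs.

The Goldreich–Levin algorithm [8], with oracle access to such a function, runs in time $\mathrm{poly}(d,k/\gamma)$ and outputs a list which contains $v$ with probability at least $1/2$. Include its coins in the trial. A trial then succeeds for $v$ with probability at least $\gamma/4k$.

Hardwire $\lceil4k(d+\lambda)/\gamma\rceil$ independent trials into $D$. The input of $D$ consists of $a$, the index of a trial, and a position in the list. Its output is that list entry. Each detected vector is missed with probability at most $2^{-d-\lambda}$, and there are at most $2^d$ of them. □

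## 3 Main result

**Theorem 2.** The following are equivalent.

- (a) A weak algorithm exists.
- (b) A refuter exists.
- (c) GapK is easy.
- (d) A Bayes-factor algorithm with exponent 1 exists.

If these hold, and $\mathrm{SAT}(\theta)$ holds for some $\theta\in[0,1]$, then a Bayes-factor algorithm with exponent $\theta$ exists.

**Corollary 3.** Each of the following implies that no weak algorithm exists.

1. No algorithm samples every posterior to within total variation distance $1/10$ in time $\mathrm{poly}(|I|)$ on average over $y\sim P$.
2. DNF formulas are not PAC learnable in polynomial time, even with arbitrary circuits as hypotheses.

Part 1 says that rare difficulty implies frequent difficulty. For example, suppose that for every such sampler there are arbitrarily large networks in which observations of total probability $2^{-\sqrt{|I|}}$ take time $2^{1.01\sqrt{|I|}}$. Then every polynomial-time errorless algorithm has networks whose good set has arbitrarily small inverse-polynomial probability.

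Part 2 uses a worst-case assumption which is not known to imply the existence of one-way functions. Xiao [20] gives an oracle barrier to deriving them from the hardness of learning.

*Proof.* (Corollary 3.) Part 1 follows from (a) ⇒ (d). For part 2, Vadhan [19] showed that a class is PAC learnable in polynomial time if a polynomial-time test, for every list of some polynomial number of examples, distinguishes with bounded error every consistent labeling from a uniformly random labeling.

Consider formulas of description length $s$ in at most $s$ variables. Let $z$ be a list of $2s$ examples, and let $y$ be their labels. Consistent labels have $K^t(y\mid z)\le s+O(\log s)$ for some $t=\mathrm{poly}(s)$. By (6) below, random labels satisfy the rejection condition of Definition 5 with probability $1-o(1)$. So (c) supplies the test. □

*Proof.* (Theorem 2.)

**Proof outline.** I first prove (a) ⇒ (b), using a reweighted version of the network in [17]. Most of the work is in (b) ⇒ (d), which has three parts.

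First, a refuter lets us cover all the preimages of a string by a circuit with few inputs, unless a rival sampler often produces that string. Second, hashing splits the explanations of an observation into small cells, and the covering circuits let us list a cell completely. Third, complete lists of random cells give posterior samples and an estimate of the evidence.

I finish with (d) ⇒ (a) and (b) ⇔ (c).

**A weak algorithm gives a refuter (proof of (a) ⇒ (b)).** Let $G$ have $n$ inputs and stretch $\sigma\ge c\log|G|$, for a large constant $c$. Define a schema $I_G$ as follows. Draw uniform strings $r\in\{0,1\}^n$ and $\bar u\in\{0,1\}^{n+\sigma}$. Let $X$ be the conjunction of $\lfloor\sigma/2\rfloor$ fair bits. Set $Y=G(r)$ if $X=1$, and $Y=\bar u$ otherwise.

This schema has the restricted form in Definition 2, and $|I_G|\le\mathrm{poly}(|G|)$ for a polynomial that does not depend on $c$. Every $u\in\{0,1\}^{n+\sigma}$ is an observation.

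If $u\notin\mathrm{range}(G)$, then $P(X=1\mid u)=0$. If $u\in\mathrm{range}(G)$, the posterior odds of $X=1$ are at least
$$\frac{2^{-\sigma/2}\,2^{-n}}{2^{-n-\sigma}}=2^{\sigma/2}.$$
Since $2\epsilon<1$, this gives $P(X=1\mid u)\ge2\epsilon$ when $c$ is large.

Let $R(G,u)=1$ exactly when $A(I_G,u,1)$ outputs a number less than $\epsilon$. On the range of $G$ this has probability at most $1/10$. On $\mathcal Y_{\rm good}\setminus\mathrm{range}(G)$ it has probability at least $8/10$.

We have $P(\mathcal Y_{\rm good})\ge|G|^{-c_1}$ for a constant $c_1$ independent of $c$. Therefore the uniform measure of $\mathcal Y_{\rm good}\setminus\mathrm{range}(G)$ is at least
$$|G|^{-c_1}-2^{-\lfloor\sigma/2\rfloor}-2^{-\sigma}\ \ge\ |G|^{-c_1}-3|G|^{-c/2}\ \ge\ |G|^{-c}$$
for large $c$. So $R$ is a refuter.

**Compressing the search for preimages.** Assume (b). I claim that for every circuit $F:\{0,1\}^n\to\{0,1\}^m$ there is a distribution $Q_F$, samplable in polynomial time given $F$, with the following property. Given $F$, any $y\in\{0,1\}^m$, and $\lambda$, one can construct in time $\mathrm{poly}(|F|,\lambda)$ a circuit $D$, with a random number $\ell$ of inputs, such that
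$$\Pr\big[F^{-1}(y)\subseteq\mathrm{range}(D)\big]\ge1-2^{-\lambda} \qquad (*)$$
and
$$\mathbb E\big[2^{\ell}\big]\le\mathrm{poly}(|F|,\lambda)\,\big(1+2^nQ_F(y)\big). \qquad (**)$$

Put $s=|F|^{c_2}$, $\sigma=\lceil c\log s\rceil$, $N=n+\sigma$, and $\gamma=s^{-c}$. For $0\le k\le N$, define the circuit
$$G_k(A,B,r)=\big(A,\ B,\ A\,F(r),\ Br\big),\qquad A\in\mathbb F_2^{k\times m},\quad B\in\mathbb F_2^{(N-k)\times n}.$$
It has stretch $\sigma$ and size $(|F|+\sigma)^{O(1)}$. Fix the constant $c_2$ large enough that $|G_k|\le s$ for all $F$. Then the refuter applies to every $G_k$.

By majority vote, replace the error bound $1/3$ in Definition 4 with $\gamma/10$. Now $R(G_k,\cdot)$ outputs 1 with probability at most $0.1\gamma$ on each point of the range, and with probability at least $0.9\gamma$ on a uniform string. For uniform $A,B,w$, let
$$p_k(y)=\Pr\big[R\big(G_k,(A,B,Ay,w)\big)=1\big].$$
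This number cannot be close to both of those extremes, which gives two cases.

- Let $T_k(B,w)=R(G_k,(A,B,Ay,w))$, with $A$ among its coins. For $r\in F^{-1}(y)$, the string $(A,B,Ay,Br)$ is always in the range of $G_k$. Hence
$$p_k(y)\ge0.4\gamma\implies T_k\ \ 0.3\gamma\text{-detects every } r\in F^{-1}(y). \tag{2}$$

- Let $T'_k(A,w')=R(G_k,(A,B,w',w))$, with $B,w$ among its coins. This circuit does not depend on $y$, and
$$p_k(y)\le0.6\gamma\implies T'_k\ \ 0.3\gamma\text{-detects } y. \tag{3}$$

To sample from $Q_F$, choose a random $k\in\{1,\dots,N\}$, each value having probability at least $1/2N$. Apply Proposition 1 to $T'_k$ with parameters $0.3\gamma$ and $1$, and evaluate the resulting circuit on a uniform input. By (3),
$$p_k(y)\le0.6\gamma\implies Q_F(y)\ge2^{-k}/\mathrm{poly}(|F|). \tag{4}$$

To construct $D$, estimate all of $p_0(y),\dots,p_N(y)$ by sampling, with errors below $0.1\gamma$ except with probability $2^{-N-\lambda-1}$. Let $k$ be the largest index whose estimate is at least $0.5\gamma$, or $0$ if there is none. Apply Proposition 1 to $T_k$ with parameters $0.3\gamma$ and $\lambda+1$. The resulting circuit always has
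$$2^\ell\le2^{N-k}\,\mathrm{poly}(|F|,\lambda).$$

Suppose the estimates are accurate. Since $p_0(y)\ge0.9\gamma$, some index qualifies, and so $p_k(y)\ge0.4\gamma$. Then (2) gives $(*)$.

If $k=N$, then $2^{N-k}=1$. Otherwise $p_{k+1}(y)\le0.6\gamma$ by the choice of $k$. As $2^\sigma\le\mathrm{poly}(|F|)$, (4) then gives $2^{N-k}\le\mathrm{poly}(|F|)\,2^nQ_F(y)$. Inaccurate estimates add at most 1 to $\mathbb E[2^{N-k}]$. This proves $(**)$.

**Writing the network as a circuit.** Fix $I$, $y$, $\lambda$, and a $\theta\in[0,1]$ for which $\mathrm{SAT}(\theta)$ holds. The choice $\theta=1$ is always available.

For each variable $v$, let $d_v\ge2$ be a common denominator of its table. Put $Z=\prod_vd_v$ and $n=\lceil\log Z\rceil$. Write an integer $0\le r<Z$ in mixed radix, with digits $0\le r_v<d_v$. In topological order, set $v=1$ exactly when $r_v<d_v\,P(v=1\mid\text{parents})$. Call the resulting assignment $g(r)$. For uniform $r<Z$ it has law exactly $P$.

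Define $f$ on $\{0,1\}^n$ as follows. If $r<Z$, then $f(r)$ is a 1 followed by the observed part of $g(r)$. Otherwise $f(r)$ is all zeros. Let $S=f^{-1}(1y)$. Then
$$|S|=Z\,P(y)\ge2^{n-1}P(y),$$
and $g$ maps the uniform distribution on $S$ to the posterior. It remains to sample from $S$ and to estimate its size.

**Listing a random cell.** I use hashing in the manner of Stockmeyer [18] and of Bellare, Goldreich and Petrank [2]. The compression step takes the place of their NP oracle.

Let $\Lambda$ be the least power of two with $\Lambda\ge\lambda+2n+6$. Put
$$L=128\Lambda,\qquad M=8L,\qquad W=2\lambda^2M^2(\lambda+4).$$
Let $h$ be a uniform polynomial of degree less than $2\Lambda$ over $\mathbb F_{2^n}$. It is described by $2\Lambda n$ bits, and its values are $2\Lambda$-wise independent. Write $h_j(r)$ for the first $j$ bits of $h(r)$.

A **random cell of level** $j\in\{0,\dots,n\}$ is
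$$C=\{r\in S: h_j(r)=b\},$$
for a fresh $h$ and a uniform $b\in\{0,1\}^j$. Its expected size is $\mu_j=2^{-j}|S|$.

A **call at level** $j$ draws a random cell and lists it, stopping early if it finds $M+1$ elements. To do this, it applies the compression step to
$$F_j(h,r)=\big(f(r),\,h,\,h_j(r)\big)$$
at the string $(1y,h,b)$, whose preimage is $\{h\}\times C$. It then repeatedly searches for an input on which $D$ outputs a preimage not yet found.

Each search is a satisfiability problem with $\ell$ inputs and polynomial size. By self-reduction and repetition, it takes time $2^{\theta\ell}\,\mathrm{poly}(|I|,\lambda)$ with exponentially small error. There will be at most $n+1+W$ calls. Using $(*)$, set the error parameters so that all the lists are correct except with probability $2^{-\Lambda}$.

Let $Q_j(y)=\sum_{h,b}Q_{F_j}(1y,h,b)$. The circuit $F_j$ has $n+2\Lambda n$ inputs, and there are $2^{2\Lambda n+j}$ pairs $(h,b)$. Averaging $(**)$ over these pairs gives
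$$\mathbb E[2^\ell]\le\mathrm{poly}(|I|,\lambda)\,\big(1+2^{n-j}Q_j(y)\big).$$
By Jensen's inequality, the expected time of a call at level $j$ is at most
$$\mathrm{poly}(|I|,\lambda)\,\big(1+2^{n-j}Q_j(y)\big)^\theta. \tag{5}$$

**The inference algorithm.**

1. Make one call at each level $j=n,n-1,\dots$. Stop when a list has at least $2L$ elements, or when $j=0$. Let $J$ be the last level.
2. Make $W$ calls at level $J$. In each, let $C'=C$ if $|C|\le M$, and $C'=\emptyset$ otherwise. Draw a uniform $i\in\{1,\dots,M\}$, and *select* the $i$th element of $C'$ if there is one.
3. Output $g(r)$ for the first selected $r$, or an arbitrary assignment if nothing was selected. Estimate $P(y)$ by $2^J/Z$ times the average of the $W$ values $|C'|$.

**Proof that the algorithm is accurate on every observation.** At a cost of $2^{-\Lambda}$ in probability, we may analyze the algorithm with perfect lists.

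Bellare and Rompel [3] proved that a sum of $q$-wise independent $[0,1]$-valued variables with total mean $\mu$, for even $q\ge4$, deviates from $\mu$ by at least $a$ with probability at most $8\big((q\mu+q^2)/a^2\big)^{q/2}$. Call a cell of level $j$ *regular* if
$$\big||C|-\mu_j\big|<\max(\mu_j,L)/4 .$$
Taking $q=2\Lambda=L/64$ shows that a cell is irregular with probability at most $2^{3-\Lambda}$.

Suppose every cell in step 1 is regular. I claim that
$$1\le\mu_J<16L/3 .$$
If $J=0$, then $\mu_J=|S|\ge1$. Otherwise the cell at level $J$ had at least $2L$ elements, so $\mu_J>L$. For the upper bound, if $J=n$ then $\mu_J\le1$. Otherwise the cell at level $J+1$ had fewer than $2L$ elements, so $\mu_{J+1}<8L/3$. This proves the claim.

The probability that some list is wrong, or that some cell in step 1 is irregular, is at most $(8n+9)2^{-\Lambda}\le2^{-\lambda-n-2}$.

Fix a level $J$ satisfying the claim. Its regular cells have fewer than $20L/3<M$ elements. Each $r\in S$ lies in $C$ with probability exactly $2^{-J}$, so it lies in $C'$ with some probability $\pi_r\le2^{-J}$. With $\eta=2^{n+3-\Lambda}\le2^{-\lambda-3}$, we have
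$$\mu_J\ \ge\ \sum_{r\in S}\pi_r=\mathbb E|C'|\ \ge\ \mu_J-2^n\,2^{3-\Lambda}\ \ge\ (1-\eta)\mu_J .$$

A call selects $r$ with probability $\pi_r/M$. So, given that something is selected, the first selected element equals $r$ with probability at most $1/((1-\eta)|S|)$. Its law is therefore within total variation distance $\eta$ of uniform on $S$. The probability that nothing is selected is at most $e^{-W/2M}\le2^{-\lambda-3}$.

By Hoeffding's inequality, the average of the values $|C'|$ is within $1/2\lambda\le\mu_J/2\lambda$ of its mean, except with probability $2e^{-\lambda-4}\le2^{-\lambda-3}$. Since $\eta\le1/2\lambda$, the estimate then lies in $(1\pm1/\lambda)P(y)$.

For each of the two outputs, these errors sum to less than $2^{-\lambda}$.

**Analysis of the running time (end of the proof of (b) ⇒ (d)).** Define $Q$ by choosing one of $n+2$ procedures, each with probability at least $1/(2n+4)$. One procedure evaluates $f$ on a uniform input. The others sample from $Q_{F_0},\dots,Q_{F_n}$. In each case, keep only the coordinates that hold the observation. Then
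$$Q(y)\ge\frac{P(y)}{4n+8}\qquad\text{and}\qquad Q(y)\ge\frac{Q_j(y)}{2n+4}\quad\text{for all } j.$$

Call level $j$ *safe* if $\mu_j<6L$. At a safe level,
$$2^{n-j}<6L\,2^n/|S|\le12L/P(y),$$
so (5) is at most $\mathrm{poly}(|I|,\lambda)\,(Q(y)/P(y))^\theta$.

At any level, (5) is at most $\mathrm{poly}(|I|,\lambda)\,2^n$. By the claim above, the algorithm reaches an unsafe level with probability at most $2^{-n}$. Each call uses fresh randomness, so (5) also bounds its expected time conditional on the past. Unsafe levels therefore contribute only $\mathrm{poly}(|I|,\lambda)$ to the expected time.

Summing over the at most $n+1+W$ calls, and using $Q(y)/P(y)\ge1/(4n+8)$, gives (1). This proves (d), and also the last sentence of the theorem.

**Adding a clock (proof of (d) ⇒ (a)).** Take a Bayes-factor algorithm with exponent $\theta$, and tolerances $\epsilon,\rho$. Draw $O(1/\epsilon^2)$ independent samples with $\lambda=\lceil\log(4/\epsilon)\rceil$, and return the frequency of $X=x$. On every observation, the error is less than $\epsilon$ with probability at least $9/10$.

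Let $\mathcal Y_{\rm good}=\{y: Q(y)\le P(y)/\rho\}$. Its complement has probability at most $\rho\sum_yQ(y)\le\rho$. On $\mathcal Y_{\rm good}$, the expected time is at most $\mathrm{poly}(|I|,1/\epsilon)\,\rho^{-\theta}$.

Stop the computation and output "?" after ten times this bound. Stopping never creates a wrong answer. By Markov's inequality, the result is errorless with tolerances $(\epsilon,\rho)$. Taking $\epsilon=1/4$ and $\rho=1/2$ gives (a).

**Refuters and GapK (proof of (b) ⇔ (c)).** For each $\omega$, fewer than $2^{\kappa+1}$ strings have a program of length at most $\kappa$. Averaging over $\omega$ gives
$$\#\{u: pK^t(u\mid z)\le\kappa\}\le3\cdot2^\kappa. \tag{6}$$

Assume (c), and let $G$ have $n$ inputs. Every $u\in\mathrm{range}(G)$ has $K^t(u\mid G)\le\kappa$, for suitable $\kappa=n+O(\log|G|)$ and $t=\mathrm{poly}(|G|)$. If the stretch is at least $c\log|G|$ for a large constant $c$, then by (6) at least half of all $u$ satisfy the rejection condition of Definition 5. Outputting 1 when the GapK algorithm rejects gives a refuter.

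Assume (b), and let $(y,z,\kappa,1^t)$ be given. Let $F$ be a circuit, of size between $t$ and $\mathrm{poly}(t)$, whose $\kappa+1$ inputs encode a program of length at most $\kappa$. It runs the program on $z$ for $t$ steps. It returns the output if this has length $|y|$, and $0^{|y|}$ otherwise. In the notation of the compression step, estimate $p_N(y)$ with error below $0.1\gamma$, and accept if the estimate is less than $0.5\gamma$.

If $K^t(y\mid z)\le\kappa$, then $y\in\mathrm{range}(F)$. So $p_N(y)\le0.1\gamma$, and we accept.

Now suppose $p_N(y)\le0.6\gamma$. By (3) and Proposition 1, with probability at least $3/4$ over $\omega$, the string $y$ is in the range of a circuit with $N+O(\log t)=\kappa+O(\log t)$ inputs. This circuit is built in time $\mathrm{poly}(t)$ from $z$, $\omega$, and the integers $\kappa,|y|,t$. Hence
$$pK^{\tau(t)}(y\mid z)\le\kappa+\log\tau(t)$$
for a suitable polynomial $\tau$. Every input that must be rejected therefore has $p_N(y)>0.6\gamma$, and is rejected. □

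## 4 Rare observations and explicit networks

**Theorem 4.** For every rational $\theta\ge0$, the following are equivalent.

1. There is an algorithm which, given $(I,y,x)$ and tolerances $\epsilon,\rho$ that are negative powers of two, is errorless with these tolerances and runs in time
$$\mathrm{poly}\big(|I|,\,1/\epsilon,\,\log(1/\rho)\big)\cdot\rho^{-\theta}.$$
2. GapK is easy and $\mathrm{SAT}(\theta)$ holds.

Let $\theta^*=\inf\{\theta:\mathrm{SAT}(\theta)\}$. The theorem says that the infimum of the achievable exponents is $\theta^*$ if GapK is easy, and infinite otherwise. In particular, an algorithm with time $\mathrm{poly}\cdot\rho^{-100}$ would imply one with time $\mathrm{poly}\cdot\rho^{-1}$. Under the randomized strong exponential time hypothesis $\theta^*=1$, and then the exponent in Theorem 2(d) cannot be lowered. The case $\theta=0$ recovers the NP-hardness of worst-case inference.

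*Proof.* (Theorem 4.) Assume 2. Theorem 2 gives a Bayes-factor algorithm with exponent $\min(\theta,1)$. Adding the clock gives 1.

Assume 1. Taking $\epsilon=1/4$ and $\rho=1/2$ gives a weak algorithm, so GapK is easy.

Given a circuit $C$ with $\ell$ inputs, build the following network. Draw a fair bit $X$ and a uniform $r\in\{0,1\}^\ell$. If $X=1$, set $Y=C(r)$. If $X=0$, set $Y=1$ exactly when $r=0^\ell$.

Then $P(Y=1)\ge2^{-\ell-1}$. So for $\rho=2^{-\ell-2}$, the observation $Y=1$ must belong to $\mathcal Y_{\rm good}$. The posterior $P(X=1\mid Y=1)$ is $0$ if $C$ is unsatisfiable, and at least $1/2$ otherwise. One run with $\epsilon=1/4$ decides which, with probability at least $8/10$, in time $2^{\theta\ell}\,\mathrm{poly}(|C|)$. □

So far the network has been arbitrary. The same argument also gives one explicit family whose difficulty is equivalent to a worst-case statement. Call a class of schemas or circuits **explicit** if there is a constant $a$ such that each member $E$ is output, within $|E|^a$ steps, by a program of length at most $a\log|E|$. For example, any sequence $I_1,I_2,\dots$ with $|I_n|\ge n$ that can be generated in time $\mathrm{poly}(n)$ is explicit.

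**Theorem 5.** There is an explicit class $\mathcal H$ of schemas for which the following are equivalent.

1. There is a weak algorithm for the schemas in $\mathcal H$.
2. GapK is easy when $z$ is restricted to be the empty string.
3. Every explicit class of schemas has a Bayes-factor algorithm with exponent 1.

*Proof.* Let $F$ range over the circuits in the proof of (b) ⇒ (c), with $z$ empty. Let $\mathcal G$ consist of the circuits $(A,r)\mapsto(A,AF(r))$, where $A$ has any number of rows that makes the stretch at least 2. Put $\mathcal H=\{I_G:G\in\mathcal G\}$. Each member is determined by four integers, so $\mathcal H$ is explicit.

Assume 1. The proof of (a) ⇒ (b) gives a refuter for the circuits in $\mathcal G$. When $z$ is empty, these are the only circuits used in the proof of (b) ⇒ (c). This gives 2.

Assume 2. If $G$ belongs to an explicit class and has $n$ inputs, then its outputs have polynomial-time programs of length $n+O(\log|G|)$ which do not need $G$ as an input. So the proof of (c) ⇒ (b) gives a refuter for every explicit class of circuits.

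The proof of (b) ⇒ (d) calls the refuter only on circuits computed in polynomial time from $I$ and the integers $\lambda,j,k,N$. This is because $h$, $A$ and $B$ are inputs of those circuits and are not hardwired. Pad each circuit to size at least $|I|+\lambda$. As $I$ ranges over an explicit class and the integers range over all admissible values, these circuits form an explicit class. This gives 3.

Finally, 3 implies 1 by adding the clock. □
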